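\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Rem}{Remark}[section]

\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}_n}
\newcommand{\Id}{\mathrm{Id}}

\title{Penalized regression under short and long-range dependence:\\
a proof by one Gaussian integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this note, we give a short, self-contained proof of the oracle inequalities
of Caron Parte, Dedecker and Michel \cite{CDM26} for penalized piecewise
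polynomials, with an arbitrary random design and Gaussian errors having short or
long memory. No model selection theorem and no concentration inequality is used.
We compute one Gaussian integral, from which the triangle inequality removes the
unknown regression function. The resulting bounds have explicit penalty
constants, leading constant $2$ and no remainder term.
\end{abstract}

\section{Introduction}

Suppose that $n$ pairs of real random variables $(X_i,Y_i)$ are observed, with
\begin{equation}\label{model}
Y_i=f^*(X_i)+\varepsilon_i\,,
\end{equation}
and that, given the design $\X=(X_1,\dots,X_n)$, the errors form a centered
Gaussian vector whose covariance matrix may depend on $\X$. To recover $f^*$ on
an interval $I$, one fits piecewise polynomials on $m$ cells of equal length,
and one chooses $m$ by penalized least squares, as in \cite{BBM99} and
\cite{BM01}.

The two main results of \cite{CDM26} (Theorems 3.1 and 3.2 there) are oracle
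inequalities for this estimator, valid for every design. The first one is suited
to short memory, and its penalty is proportional to $m$. The second one applies
when the conditional covariances at lag $k$ are $O(k^{-\gamma})$ with
$\gamma\in(0,1)$, and its penalty is proportional to $m^\gamma$. Both are
deduced from Theorem 2.1 of \cite{CDM21}, which extends the model selection
theorem of Birg\'e and Massart to dependent errors (see \cite{Bec09} and
\cite{Gen14} for related results). The usual proof of such a theorem (see
Chapter 2 of \cite{Gir14}) enlarges each model by the direction of $f^*$,
applies the Gaussian concentration inequality to the norm of the projected
noise, and then integrates and sums the tail bounds.

We show that these steps can be skipped. For each model, we consider half the
loss minus the centered least-squares criterion. This is a polynomial of degree
at most two in the noise $\varepsilon$. Its quadratic part does not involve
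$f^*$, and by the triangle inequality the whole polynomial is at most
$2|\varepsilon|^2$. Once the square is completed in the Gaussian integral, these
two facts bound its exponential moment by a determinant. The terms containing
$f^*$ never have to be computed. Jensen's inequality then gives the risk bound.

Several ingredients come from earlier work. Summing exponential moments over a
weighted list of candidates is the method of \cite{BC91}; see \cite{BHLL08} for
the version in expectation. For affine estimators in white noise, it is used in
Lemma A.1 of \cite{DRXZ14} and in Section 3 of \cite{Bel18}, which are the
arguments closest to ours. These authors compare pairs of estimators, and work
out the linear and the quadratic terms in the noise. For long memory, we keep
the decomposition over cells and the concavity argument of \cite{CDM26}. We
replace their computation in orthonormal bases by the row-sum bound, which
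\cite{CDM21} applies to the full covariance matrix. The step that we have not
seen elsewhere is the use of the crude bound $2|\varepsilon|^2$ to dispose of
all the lower-order terms.

Section \ref{sec:setting} fixes the notation, and Section \ref{sec:results}
states the risk bounds. Section \ref{sec:discussion} is a complement: it shows
that the same integral also covers every penalty allowed in \cite{CDM21}. All
the proofs are in the appendix.

\section{Piecewise polynomial regression on an interval}\label{sec:setting}

Fix a bounded interval $I$ and a degree $r\ge0$. Let $A_I=\{i: X_i\in I\}$, and
let $N$ be its cardinality. Only these indices matter, so we regard $Y$,
$\varepsilon$ and $f^*=(f^*(X_i))_{i\in A_I}$ as vectors of $\R^{A_I}$. We write
$|\cdot|$ for the Euclidean norm, and $\|\cdot\|_N^2=|\cdot|^2/(N\vee1)$. Let
$\Sigma$ be the conditional covariance matrix of $(\varepsilon_i)_{i\in A_I}$,
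which may be singular, and let $\rho$ be its spectral radius ($\rho=0$ if
$N=0$). In \cite{CDM26}, $N$, $\Sigma$ and $\rho$ are denoted by
$n(\mathbf X)$, $\Sigma_I(\X)$ and $\rho_{\mathbf e|\mathbf X,I}$.

For $1\le m\le n$, cut $I$ into intervals $Q_1,\dots,Q_m$ of equal length. Let
$V_j$ be the space of the vectors $(h(X_i)\mathbf 1_{X_i\in Q_j})_{i\in A_I}$,
where $h$ is a polynomial of degree at most $r$. These spaces are mutually
orthogonal, and $\dim V_j\le r+1$. We denote by $P_m$ the orthogonal projector
onto $S_m=V_1\oplus\dots\oplus V_m$, and we set $\hat f_m=P_mY$. Given a penalty
$\pen$, which may depend on $\X$, the final estimator is $\hat f_{\hat m}$,
where
\begin{equation}\label{hatm}
\hat m\in\argmin_{1\le m\le n}\Big\{\|Y-\hat f_m\|_N^2+\pen(m)\Big\}\,.
\end{equation}

\section{Bounds on the conditional MSE}\label{sec:results}

\subsection{A general penalty}

Throughout, $\pi_1,\dots,\pi_n$ are positive weights whose sum is at most $1$.

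\begin{Proposition}\label{prop:general}
Let $\hat m$ be given by \eqref{hatm}, with a penalty such that, for all $m$,
\begin{equation}\label{genpen}
(N\vee1)\pen(m)\ge 3\tr(P_m\Sigma)+4\rho\log(1/\pi_m)\,.
\end{equation}
Then, almost surely,
\begin{equation}\label{oracle}
\E\Big[\|f^*-\hat f_{\hat m}\|_N^2\,\Big|\,\X\Big]
\le 2\min_{1\le m\le n}\Big\{\|f^*-P_mf^*\|_N^2+\pen(m)\Big\}\,.
\end{equation}
\end{Proposition}

The proof applies to any family of linear spaces $S_m$ determined by the design.

\subsection{Short range dependence}

The first theorem makes no assumption on $\Sigma$. It is of interest mainly when
$\rho$ stays bounded as $n$ grows.

\begin{Theorem}\label{th:short}
The bound \eqref{oracle} holds almost surely for the penalty
\[
\pen(m)=\kappa\,\rho\,\frac{m}{N\vee1}\,,\qquad \kappa\ge K_r=3r+11\,.
\]
\end{Theorem}

\subsection{Long range dependence}

Let $\gamma\in(0,1)$, and suppose that there is an almost surely finite
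$c_I(\X)\ge0$ such that
\begin{equation}\label{decay}
|\mathrm{Cov}(\varepsilon_i,\varepsilon_j\,|\,\X)|
\le\frac{c_I(\X)}{(|i-j|+1)^\gamma}\qquad\text{for all } i,j\in A_I\,.
\end{equation}

\begin{Theorem}\label{th:long}
Under \eqref{decay}, the bound \eqref{oracle} holds almost surely for the
penalty
\[
\pen(m)=\kappa\,c_I(\X)\Big(\frac{m}{N\vee1}\Big)^\gamma\,,\qquad
\kappa\ge K_{r,\gamma}=\frac{2}{1-\gamma}\Big(3r+3+\frac8\gamma\Big)\,.
\]
\end{Theorem}

\begin{Rem}\label{rem}
For the same two penalties, with thresholds $K_r$ and $K_{r,\gamma}$ that are
left unspecified, Theorems 3.1 and 3.2 of \cite{CDM26} state that
\begin{equation}\label{original}
\E\Big[\|f^*-\hat f_{\hat m}\|_N^2\,\Big|\,\X\Big]
\le C\left(\inf_m\Big\{\E\Big[\|f^*-\hat f_m\|_N^2\,\Big|\,\X\Big]+\pen(m)\Big\}
+\frac{\rho}{N\vee1}\right),
\end{equation}
with $C$ depending only on $\kappa$. As $\hat f_m\in S_m$, we have
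$\|f^*-P_mf^*\|_N\le\|f^*-\hat f_m\|_N$. Hence \eqref{oracle} implies
\eqref{original} with $C=2$, and the term $\rho/(N\vee1)$ can be dropped.
\end{Rem}

\section{Discussion on the penalty constants}\label{sec:discussion}

The constants in \eqref{genpen} were chosen to keep the proof short, and one may
ask whether the route taken in \cite{CDM26} reaches values of $\kappa$ that our
method does not. That route consists in checking condition \eqref{oldpen} below,
which is the hypothesis of Theorem 2.1 of \cite{CDM21}. With other numerical
parameters, our computation proves that theorem as well, so no value of $\kappa$
is lost. The results of Section \ref{sec:results} do not depend on this
complement.

\begin{Proposition}\label{prop:K}
Let $K>1$ and $\delta=(K-1)/(3K)$. Let $\hat m$ be given by \eqref{hatm}, with a
penalty such that, for all $m$,
\begin{equation}\label{oldpen}
(N\vee1)\pen(m)\ge
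K\Big(\sqrt{\tr(P_m\Sigma)+\rho}+\sqrt{2\rho\log(1/\pi_m)}\Big)^2\,.
\end{equation}
Then \eqref{original} holds almost surely, with $C=3/\delta^2$.
\end{Proposition}

\appendix

\section{Proofs}

The design is fixed from now on, and $\E$ stands for the expectation given $\X$.
If $\rho=0$, then $Y=f^*$ and $\hat m$ attains the minimum in \eqref{oracle}, so
all the statements are clear. We therefore assume that $\rho>0$, and hence
$N\ge1$. We put $p(m)=N\pen(m)$, and we represent the noise as
$\varepsilon=\Sigma^{1/2}g$, with $g$ a standard Gaussian vector of $\R^N$.

\subsection{Proof of Proposition \ref{prop:general}}\label{proof:general}

\begin{Lemma}\label{lem}
Let $q(x)=\frac12x^tHx+v^tx+w$, where $H$ is symmetric and $\Id-H$ is positive
definite. If $q(x)\le|x|^2/2$ for all $x\in\R^N$, then
$\E\,e^{q(g)}\le\det(\Id-H)^{-1/2}$.
\end{Lemma}

\begin{proof}
Complete the square: $\frac12|x|^2-q(x)=\frac12(x-x_0)^t(\Id-H)(x-x_0)+d$ for
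some $x_0$ and $d$. Taking $x=x_0$ shows that $d\ge0$, and integrating gives
$\E\,e^{q(g)}=e^{-d}\det(\Id-H)^{-1/2}$.
\end{proof}

For each $m$, let
\begin{equation}\label{defW}
W_m=\tfrac12|f^*-\hat f_m|^2-|Y-\hat f_m|^2+|\varepsilon|^2\,.
\end{equation}
By the triangle inequality,
$\frac12|f^*-\hat f_m|^2\le|\varepsilon|^2+|Y-\hat f_m|^2$. Hence, for every
value of $g$,
\[
W_m\le2|\varepsilon|^2\le2\rho|g|^2\,.
\]
Moreover, $W_m$ is a polynomial of degree at most two in $\varepsilon$. Its
quadratic part, obtained by setting $f^*=0$, is $\frac32|P_m\varepsilon|^2$. The
matrix $M=\rho^{-1}\Sigma^{1/2}P_m\Sigma^{1/2}$ has eigenvalues $\mu_i\in[0,1]$,
whose sum is $\tr(P_m\Sigma)/\rho$. Thus Lemma \ref{lem} applies to
$q(g)=W_m/(4\rho)$, with $H=\frac34M$. Since $4^{-\mu}\le1-\frac34\mu$ on
$[0,1]$ by convexity, we get
\[
\E\,e^{W_m/(4\rho)}\le\prod_i\big(1-\tfrac34\mu_i\big)^{-1/2}
\le2^{\tr(P_m\Sigma)/\rho}\le\pi_m\,e^{p(m)/(4\rho)}\,,
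\]
where the last step uses \eqref{genpen} and $\log2<3/4$. Let
$Z=\max_m\{W_m-p(m)\}$. Then $\E\,e^{Z/(4\rho)}\le\sum_m\pi_m\le1$, so that
$\E Z\le0$ by Jensen's inequality.

Now fix $m$. By \eqref{defW}, then by \eqref{hatm} and the inequality
$|Y-\hat f_m|\le|Y-P_mf^*|$,
\begin{equation}\label{basic}
\tfrac12|f^*-\hat f_{\hat m}|^2
\le Z+|Y-\hat f_{\hat m}|^2+p(\hat m)-|\varepsilon|^2
\le Z+|Y-P_mf^*|^2+p(m)-|\varepsilon|^2\,.
\end{equation}
As $\varepsilon$ is centered, the right-hand side has expectation
$\E Z+|f^*-P_mf^*|^2+p(m)$. Multiplying by $2/N$ gives \eqref{oracle}. \qed

\subsection{Proof of Theorem \ref{th:short}}

Take $\pi_m=(em)^{-2}$. These weights have sum less than $1$, and
$4\log(1/\pi_m)=8(1+\log m)\le8m$. Also
$\tr(P_m\Sigma)\le\rho\dim S_m\le(r+1)\rho m$. Hence \eqref{genpen} holds for
$\kappa\ge3(r+1)+8$. \qed

\subsection{Proof of Theorem \ref{th:long}}

Let $J\subset A_I$ have $\ell$ elements, and let $i\in J$. The $k$-th element of
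$J$ on either side of $i$ is at distance at least $k$ from $i$, so \eqref{decay}
gives
\[
\sum_{j\in J}|\Sigma_{ij}|\le2c_I(\X)\sum_{k=1}^{\ell}k^{-\gamma}
\le B\ell^{1-\gamma}\,,\qquad\text{where } B=\frac{2c_I(\X)}{1-\gamma}\,.
\]
The spectral radius of a matrix is at most its largest absolute row sum. Hence
$x^t\Sigma x\le B\ell^{1-\gamma}$ for every unit vector $x$ supported on $J$. We
apply this to $J=A_I$, and to the sets $J=\{i:X_i\in Q_j\}$, which support the
spaces $V_j$ and whose sizes $\ell_j$ add up to $N$. By concavity of
$t\mapsto t^{1-\gamma}$, we obtain
\[
\rho\le BN^{1-\gamma}\qquad\text{and}\qquad
\tr(P_m\Sigma)\le(r+1)B\sum_{j=1}^m\ell_j^{1-\gamma}
\le(r+1)BN^{1-\gamma}m^\gamma\,.
\]
With $\pi_m=(em)^{-2}$ again, we have
$4\log(1/\pi_m)\le\frac8\gamma\big(1+\log(m^\gamma)\big)\le\frac8\gamma m^\gamma$.
The right-hand side of \eqref{genpen} is therefore at most
$(3r+3+8/\gamma)BN^{1-\gamma}m^\gamma$, which does not exceed $N\pen(m)$ when
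$\kappa\ge K_{r,\gamma}$. \qed

\subsection{Proof of Proposition \ref{prop:K}}

Note that $0<\delta<1/3$. Replace the factor $\frac12$ by $\delta$ in
\eqref{defW}, and define $M$, $\mu_i$ and $Z$ as in Section
\ref{proof:general}. With $u=\hat f_m-f^*$, we now have
\[
W_m=2\langle u,\varepsilon\rangle-(1-\delta)|u|^2
\le\frac{|\varepsilon|^2}{1-\delta}\le\frac{\rho|g|^2}{1-\delta}\,,
\]
and the quadratic part of $W_m$ is $(1+\delta)|P_m\varepsilon|^2$. For a fixed
$m$, put
\[
\alpha=\sqrt{\tr(P_m\Sigma)+\rho}\,,\quad
\beta=\sqrt{2\rho\log(1/\pi_m)}\,,\quad
s=\delta+\frac{(1-2\delta)\beta}{\alpha+\beta}\,,\quad
\lambda=\frac{s(1-\delta)}{2\rho}\,.
\]
Then $1-s=\delta+(1-2\delta)\alpha/(\alpha+\beta)$, so $s\in[\delta,1-\delta]$.
Lemma \ref{lem} applies to $q(g)=\lambda W_m$, with $H=s(1-\delta^2)M$. Since
$-\log(1-x)\le x/(1-s)$ on $[0,s]$, it gives
$\log\E\,e^{\lambda W_m}\le s\sum_i\mu_i/(2(1-s))$. Consequently,
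\[
\log\E\,e^{\lambda W_m}+\log\frac1{\pi_m}
\le\frac{\lambda}{1-\delta}\Big(\frac{\alpha^2}{1-s}+\frac{\beta^2}{s}\Big)
\le\frac{\lambda(\alpha+\beta)^2}{(1-\delta)(1-2\delta)}\le\lambda p(m)\,,
\]
by \eqref{oldpen} and because $(1-\delta)(1-2\delta)\ge1-3\delta=1/K$. From
$x_+\le e^{\lambda x}/\lambda$ and $1/\lambda\le3\rho/\delta$, we deduce that
$\E(W_m-p(m))_+\le3\rho\pi_m/\delta$. Summing over $m$ yields
$\E Z\le3\rho/\delta$. Finally, \eqref{basic} holds with $\delta$ in place of
$\frac12$, so that
\[
\delta\,\E\|f^*-\hat f_{\hat m}\|_N^2
\le\min_m\Big\{\|f^*-P_mf^*\|_N^2+\pen(m)\Big\}+\frac{3\rho}{\delta N}\,.
\]
As in Remark \ref{rem}, this implies \eqref{original} with $C=3/\delta^2$. \qed

\end{document}
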